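# How Many Discoveries Does Two-Dimensional FDR Control Need? A Sharp Theory for Confounder Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract** The 2dFDR+ procedure of Roy, Chen and Zhang adjusts for confounders by thresholding a marginal and a conditional statistic, with both cutoffs tuned to maximize the number of discoveries. Its false discovery rate (FDR) guarantee requires that a fixed fraction of the $m$ features be rejected and that the conditional law of the covariate be known. We prove a finite-sample bound for the same procedure that requires neither and implies the earlier theorem. With calibrated resampling, $k$ discoveries suffice if $k\gg\log m$ for arbitrary statistics, and if $k\gg\log\log m$ for correlation statistics in the Gaussian linear model. Both orders are sharp. In an exactly calibrated model, we give a necessary and sufficient condition for asymptotic FDR control under every null law with continuous marginals, and we find the limiting false discovery proportion at the boundary. The bound covers any number of resamples, locally dependent features and estimated covariate models. Finally, resampling from the true conditional law can raise the FDR from $q$ to $q\{1+\log(1/q)\}$ in the linear model. A simple change to the resampling removes this inflation.

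**Keywords:** Confounding Factor, False Discovery Rate, Kendall Distribution, Phase Transition, Resampling, Sparse Signals.

## 1 Introduction

Omics studies test thousands of features for association with an exposure that is often correlated with age, sex or batch. Adjusting for these confounders costs power. To recover some of it, Yi et al. (2021) proposed rejecting a hypothesis when both its unadjusted and its adjusted statistic are large. The two cutoffs are chosen to give the most rejections subject to a bound on the estimated false discovery proportion (FDP). Roy, Chen and Zhang (2022), henceforth RCZ, extended the method to arbitrary statistics by resampling the exposure given the confounders.

The main theorem of RCZ (their Theorem 2) gives asymptotic FDR control for this procedure, called 2dFDR+. It assumes conditionally independent features, a known exposure model, a diverging number of resamples and deterministic limits for the rejection curves. It also assumes that a fixed fraction of the features is rejected, and that the unadjusted statistic alone can reach the target level. The last two conditions exclude sparse signals and many settings with strong confounding.

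This article improves that theorem in the following respects.

1. We bound the FDP in finite samples, simultaneously over all feasible cutoffs that give at least $k$ rejections (Theorem 1). The required number of discoveries falls from a multiple of $m$ to any $k\gg\log m$.
2. We show that the condition on $k$ is necessary as well as sufficient, one null law at a time (Theorem 2), and compute the limiting FDP at the boundary (Theorem 3).
3. Below a constant multiple of the boundary, no FDR-controlling procedure based on these statistics can always match the best fixed cutoffs (Theorem 4).
4. The exposure model may be estimated in sample. With categorical confounders it is not needed (Theorem 5).
5. For the correlation statistics recommended by RCZ, the boundary in the Gaussian linear model is $\log\log m$. With suitable resampling, the guarantee holds for every exposure law and all confounder effects (Theorem 6). Resampling from the true law can fail in the same model (Theorem 7).

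The closest related results concern other two-cutoff rules. Deng, He and Zhang (2022) prove asymptotic control for a spatial version under weak dependence, and add a small offset to stabilize it for sparse signals. Zhao and Nguyen (2020) set aside a two-threshold rule partly because their guarantee for it needs a large enough signal proportion. For a single statistic and independent tests, Barber and Samworth (2025) and Ignatiadis and Roquain (2026) bound the FDR of pooled randomization by $1.93q$. Example 1 shows that no such bound survives a search over two cutoffs.

Another line of work obtains validity by changing the procedure, through cross-weighting (Ignatiadis and Huber, 2021), masking with synthetic nulls (Li et al., 2021) or permutation confidence bounds (Hemerik, Solari and Goeman, 2019). Our question is when the direct search is itself valid. We know of no earlier necessary and sufficient condition for this. The empirical process tools are classical, in particular the capacity function of Alexander (1987) and the peeling argument for ratio processes (Giné and Koltchinskii, 2006).

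Sections 2 and 3 set up the problem. Section 4 treats FDR control and power, Section 5 resampling, and Section 6 correlation statistics. Section 7 concludes. Proofs are in the Appendix.

## 2 Problem Statement and 2d Rejection Region

We observe $n$ i.i.d. samples. Let $X$, $Z$ and $Y_j$, $1\le j\le m$, be the $n$-row arrays holding the exposure, the confounders and the features. The hypothesis $H_{0,j}$ states that $Y_j$ and $X$ are independent given $Z$. Let $\mathcal M_0$ index the true nulls, and put $m_0=|\mathcal M_0|$.

For an exposure array $x$, write
$$T_j(x)=\big(T_j^M(x,Y_j),\,T_j^C(x,Y_j,Z)\big)\in[0,\infty)^2$$
for the marginal and conditional statistics, and let $T_j=T_j(X)$. A cutoff $t=(t_1,t_2)\in[0,\infty)^2$ defines the quadrant $Q_t=[t_1,\infty)\times[t_2,\infty)$. Put
$$R(t)=\sum_{j=1}^m\mathbf 1\{T_j\in Q_t\},\qquad V(t)=\sum_{j\in\mathcal M_0}\mathbf 1\{T_j\in Q_t\},\qquad \mathrm{FDP}(t)=\frac{V(t)}{1\vee R(t)}.$$

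Resamples $X^{(1)},\dots,X^{(B)}$ are generated from $(X,Z)$ and external randomness. With $X^{(0)}=X$, the number of false rejections is estimated by
$$\widehat V(t)=\frac1{B+1}\sum_{b=0}^B\sum_{j=1}^m\mathbf 1\{T_j(X^{(b)})\in Q_t\}.$$
We also allow $B=\infty$, meaning $\widehat V(t)=\sum_j\mathbb P\{T_j(X^{(1)})\in Q_t\mid\text{data}\}$. For a fixed $q\in(0,1)$, the feasible set is
$$\mathcal F_q=\{t:\widehat V(t)\le q(1\vee R(t))\}.$$
The 2dFDR+ procedure uses a maximizer $t^*$ of $R$ over $\mathcal F_q$, with ties broken by any measurable rule. Write $R^*=R(t^*)$, $\mathrm{FDP}^*=\mathrm{FDP}(t^*)$ and, for $k\ge1$,
$$\mathrm{FDR}_k=\mathbb E\big[\mathrm{FDP}^*\,\mathbf 1\{R^*\ge k\}\big].$$
This is the FDR when lists of fewer than $k$ discoveries are discarded. Without discarding, the FDR is at most $\mathrm{FDR}_k+\mathbb P(0<R^*<k)$.

**Example 1 (Benchmark model).** Let $P$ be any law on $[0,1)^2$ with continuous marginals. In the benchmark model, the null statistics are i.i.d. from $P$ and $\widehat V(t)=mP(Q_t)$. A non-null feature is a *strong signal* if $T_j=(1,1)$.

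This model is an instance of the framework above. Take $Z$ constant, and let the entries of $X$ and of the null $Y_j$ be independent and uniform on $[0,1)$. Set $T_j(x)=g((Y_{1j}-x_1)\bmod1)$, where $g:[0,1)\to[0,1]^2$ maps the uniform law to $P$ and $g(0)=(1,1)$. Resample from the true law with $B=\infty$. The feature $Y_j=X$ is then a strong signal.

Suppose $P$ is uniform on the square and all hypotheses are null. Any $T_j$ with $mP(Q_{T_j})\le q$ is itself a feasible cutoff. This happens independently for each $j$ with probability $(q/m)\log(em/q)$, so
$$\mathrm{FDR}\ge1-\exp\{-q\log(em/q)\}\to1.$$
The bound exceeds $1/2$ at $m=20000$ and $q=0.05$. Some condition on the number of discoveries is therefore unavoidable. This does not conflict with Theorem 1 of RCZ, which restricts the cutoffs to a prespecified monotone path.

## 3 Calibration Error and Search Cost

### 3.1 Calibration error

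The *null profile* at $x$ is the measure
$$\nu_x(A)=\sum_{j\in\mathcal M_0}\mathbb P\{T_j(x)\in A\mid Z\}.$$
Let $\Pi$ be the empirical law of $X^{(1)},\dots,X^{(B)}$. For $B=\infty$, let it be the law of $X^{(1)}$ given $(X,Z)$. Put $\mathcal G=\sigma(X,Z,\Pi)$, $\nu=\nu_X$ and $\bar\nu=\int\nu_x\,d\Pi(x)$. For any measure we abbreviate $\nu(Q_t)$ to $\nu(t)$. The calibration error is
$$\Delta_k=\sup_t\frac{\{\nu(t)-\bar\nu(t)\}_+}{\nu(t)+k}.$$
It measures how far resampling understates the expected null count at the observed exposure.

### 3.2 Search cost

For a finite measure $\nu$ on $[0,\infty)^2$, define
$$\tau(\lambda)=1\vee\frac{\nu\{y:\nu(Q_y)\le\lambda\}}{\lambda},\qquad C_k=\sup_{\lambda\ge k}\frac{\log\{e\tau(\lambda)\}}{\lambda}.$$
The set in the numerator is the union of all quadrants of mass at most $\lambda$, so $\tau$ is Alexander's capacity function for quadrants. For the null profile, the numerator equals $m_0$ times the Kendall distribution function (Genest and Rivest, 1993), in its survival form, of $\nu/m_0$ at $\lambda/m_0$. Since $\tau(\lambda)\le1\vee(m/\lambda)$,
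$$C_k\le k^{-1}\log(em/k),\qquad1\le k\le m.\tag{1}$$

For the benchmark model with $\lambda\le m_0$, direct calculation gives the following values.

| Null law $P$ | $\tau(\lambda)$ | $C_k\to0$ if and only if |
|---|---|---|
| Uniform on the diagonal | $1$ | $k\to\infty$ |
| Uniform on the square | $\log(em_0/\lambda)$ | $k/\log\log m_0\to\infty$ |
| Uniform on the antidiagonal | $m_0/\lambda$ | $k/\log m_0\to\infty$ |

## 4 FDR Control and Power Analysis

**Assumption 1.** The set $\mathcal M_0$ can be split into $D$ classes such that, given $(X,Z)$, the features within each class are mutually independent.

Conditional independence gives $D=1$. Independent blocks of size at most $D$ are also covered. Nothing is assumed about the non-null features.

**Theorem 1.** *Let Assumption 1 hold, with any $n$, $m$, $k\ge1$ and $1\le B\le\infty$. Let $\mathrm{FDP}^{\max}_k$ be the maximum of $\mathrm{FDP}(t)$ over $t\in\mathcal F_q$ with $R(t)\ge k$, or zero if there is no such $t$.*

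*(a) For $\epsilon\in(0,1]$, on the event $\{86DC_k\le\epsilon^2\}$,*
$$\mathbb P\big(\mathrm{FDP}^{\max}_k>q+3\Delta_k+6\epsilon\mid\mathcal G\big)\le\frac{95}{\epsilon^2}\exp\Big(-\frac{\epsilon^2k}{86D}\Big).$$

*(b) We have*
$$\mathrm{FDR}_k\le q+3\,\mathbb E\Delta_k+57\,\mathbb E\sqrt{D\,(C_k+2k^{-1}\log k)}.$$

*(c) If $\Delta_k\to^p0$ and $DC_k\to^p0$, then $\mathrm{FDP}^{\max}_k\le q+o_p(1)$ and $\limsup\mathrm{FDR}_k\le q$.*

By (1), $DC_k\to0$ whenever $k/(D\log m)\to\infty$. Section A.1 derives the theorem of RCZ from part (c). The next result shows that the condition on $C_k$ cannot be weakened.

**Theorem 2.** *In the benchmark model, let $m_0\to\infty$, let $P$ vary arbitrarily with $m_0$, and let $k\to\infty$. Then $\limsup\mathrm{FDR}_k\le q$ for every sequence of non-null features if and only if $C_k\to0$.*

*If $C_k\not\to0$, then along a subsequence there are $s\ge k$ strong signals and a constant $q'>q$ such that $R^*\ge k$ and $\mathbb P(\mathrm{FDP}^*\ge q')\to1$.*

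To describe the boundary, let $J(v,\mu)=v\log(v/\mu)-v+\mu$. The function $f\mapsto J(f,q)/(1-f)$ increases from $0$ to $\infty$ on $(q,1)$. For $\kappa>0$, let $\varphi(\kappa)\in(q,1)$ be the unique solution of
$$\varphi\log(\varphi/q)-\varphi+q=\kappa(1-\varphi).$$

**Theorem 3.** *Consider the benchmark model whose non-null features are $s\to\infty$ strong signals. Suppose there is $\kappa\in(0,\infty)$ such that, for every $a>0$, both $s^{-1}\log\tau(as)$ and $s^{-1}\sup_{\lambda\ge as}\log\tau(\lambda)$ tend to $\kappa$. Then $\mathrm{FDP}^*\to^p\varphi(\kappa)$.*

The limit depends on the null law only through $\kappa$, as in the scan statistic law of Erdős and Rényi (1970). For independent coordinates, $\kappa=\lim(\log\log m)/s$. At $q=0.05$ we have $\varphi(0.1)\approx0.17$ and $\varphi(1)\approx0.44$.

We next consider power. Under the conditions of Theorem 1(c), maximality of $R^*$ gives, for every $\epsilon\in(0,1-q)$ and with probability tending to one,
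$$R^*-V(t^*)\ge(1-q-\epsilon)R(t)\quad\text{for all }t\in\mathcal F_q\text{ with }R(t)\ge k.$$
This extends the power comparison in Corollary 1 of RCZ to sparse signals. When $s$ is a small enough multiple of $\log\tau$, no valid method can compete with every fixed cutoff.

**Theorem 4.** *Let $P$ be as in Example 1, and compute $\tau$ from $mP$. Suppose $s\to\infty$ and $\log\tau(qs/4)-4s/q\to\infty$. There are laws $P_1,\dots,P_N$ with the following properties. In model $i$, features are independent, and each is non-null with probability $s/m$. Its statistic has law $P_i$ if it is non-null and law $P$ otherwise.*

*(a) In each model, some fixed cutoff rejects every non-null and has FDP at most $q$ with probability tending to one.*

*(b) Any procedure based on $T_1,\dots,T_m$ with FDR at most $q$ under the global null makes no rejection with probability at least $1-q-o(1)$ in one of these models.*

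## 5 Estimating the Conditional Distributions

It remains to control $\Delta_k$. Call the null profile *stable* if there is a function $\nu^\circ\ge0$, which may depend on $Z$, such that
$$\delta(X)\to^p0,\qquad\text{where}\quad\delta(x)=\sup_t\frac{|\nu_x(t)-\nu^\circ(t)|}{\nu^\circ(t)+k}.\tag{2}$$
This is the analogue, at scale $k$, of the first half of Assumption 2 of RCZ.

**Theorem 5.** *The following statements hold for any choice of $1\le B\le\infty$.*

*(a) Under (2), resampling from the true conditional law gives $\Delta_k\to^p0$.*

*(b) Suppose (2) holds, $n\to\infty$, and $X_i$ given $Z_i$ has density $p_\theta(\cdot\mid Z_i)$. Suppose that, for $\theta'$ in a neighborhood of $\theta$,*
$$\log\int\frac{p_{\theta'}(x\mid z)^2}{p_\theta(x\mid z)}\,dx\le\Lambda(z)\|\theta'-\theta\|^2,\qquad\mathbb E\Lambda(Z_1)<\infty.$$
*If $\hat\theta$ is computed from $(X,Z)$ and $\hat\theta-\theta=O_p(n^{-1/2})$, then the parametric bootstrap from $p_{\hat\theta}$ gives $\Delta_k\to^p0$.*

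*(c) Suppose $Z$ is categorical and the statistics do not depend on the order of the samples. If each resample permutes the rows of $X$ within the levels of $Z$, then $\Delta_k=0$. Condition (2) is not needed.*

In (b), $dx$ denotes the dominating measure. When $\mathbb E\|Z_1\|^2<\infty$, the condition holds for logistic regression with $\Lambda(z)=\|z\|^2/4$, and for Gaussian linear regression with $\Lambda(z)$ proportional to $1+\|z\|^2$. The proof is a contiguity argument in the sense of Le Cam. The total variation error that appears in robustness bounds for conditional randomization (Berrett et al., 2020) need not vanish.

## 6 Correlation-Based Independence Tests

Let the exposure be univariate. Suppose $Z$ has full column rank $d\le n-2$ and includes an intercept. It may also include spline terms. Let $H$ project onto its column space, and assume $(I-H)X\ne0$. Take
$$T_j^M=|\mathrm{cor}(x,Y_j)|,\qquad T_j^C=|\mathrm{cor}((I-H)x,(I-H)Y_j)|,$$
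with undefined correlations set to zero. These are increasing functions of the RV statistics of RCZ and of the absolute $t$-statistics, so all three choices give the same rejections. For null features only, assume
$$Y_j=Z\beta_j+\sigma_j\varepsilon_j,\qquad\sigma_j>0,\quad\varepsilon_j\sim N(0,I_n)\text{ independent of }(X,Z).\tag{3}$$

Call the resampling *aligned* if $HX^{(b)}=HX$ and $\|X^{(b)}\|=\|X\|$. For example, take
$$X^{(b)}=HX+\|(I-H)X\|\frac{(I-H)\xi_b}{\|(I-H)\xi_b\|},$$
where $\xi_b$ is a permutation of the residuals of $X$, and set $X^{(b)}=X$ if the denominator vanishes. Taking $\xi_b\sim N(0,I_n)$ instead gives *rotation* resampling. The construction comes from rotation tests (Langsrud, 2005) and from conditioning on sufficient statistics (Huang and Janson, 2020).

**Theorem 6.** *Assume (3) and aligned resampling.*

*(a) For every law of $(X,Z)$ and all $\beta_j,\sigma_j$, we have $\Delta_k=0$ and $\tau(\lambda)\le2\log(em)$ for $\lambda\ge1$. Hence, under Assumption 1 and for any $B$,*
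$$\mathrm{FDR}_k\le q+57\sqrt{\frac{D\,[\log\{2e\log(em)\}+2\log k]}{k}}.$$
*Moreover, $\limsup\mathrm{FDR}_k\le q$ as $m\to\infty$ whenever $k/(D\log\log m)\to\infty$, even with $n$ fixed.*

*(b) Use rotation resampling with $B=\infty$, and let the $\varepsilon_j$ be independent. Let the non-null features be $s$ copies of $X$, where $m\to\infty$ and $(\log\log m)/s\to\kappa\in(0,\infty)$. Then $\mathrm{FDP}^*\le\varphi(\kappa)+o_p(1)$ for all $\beta_j,\sigma_j$. If $d=3$ and the exposure and the two nonconstant confounders have a joint density, then $\mathrm{FDP}^*\to^p\varphi(\kappa)$ for some choice of $\beta_j,\sigma_j$.*

The calibration term in Theorem 1 cannot be dropped, even when the exposure model is known and discoveries are plentiful.

**Theorem 7.** *Let $Z_i=(1,Z_i')$ with $Z_i'\sim N(0,1)$, let $X_i\mid Z_i\sim N(\rho Z_i',1)$ for any $\rho$, and let $n=n(m)\ge4$. Resample from the true conditional law with $B=\infty$. Let the non-null features be $s$ copies of $X$, with $s\to\infty$ and $s=o(m)$. There are $\sigma_m>0$ such that, for null features $Y_j=Z'+\sigma_m\varepsilon_j$ with independent errors as in (3), we have $R^*\ge s$ and*
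$$\liminf_{m\to\infty}\mathbb E[\mathrm{FDP}^*]\ge q\{1+\log(1/q)\}.$$

At $q=0.05$ the bound is about $0.20$. The construction uses very strong confounder effects, which make all null marginal statistics move together. If $s\gg\log\log m$, aligned resampling controls the FDR asymptotically in this same model, by Theorem 6(a).

## 7 Conclusion

The validity of 2dFDR+ is governed by the calibration error $\Delta_k$ and the search cost $C_k$. The table lists the resulting guarantees under Assumption 1.

| Statistics | Resampling | Further condition | Sufficient discoveries |
|---|---|---|---|
| Arbitrary | True law or parametric bootstrap | Those of Theorem 5(a) or (b) | $k\gg D\log m$ |
| Symmetric in the samples | Permutation within strata | Categorical $Z$ | $k\gg D\log m$ |
| Correlations | Aligned | Model (3) | $k\gg D\log\log m$ |

The constants in Theorem 1 are not optimized and are too large to certify lists of typical length. The converse results are proved for $D=1$ and $B=\infty$. We have not extended the $\log\log m$ guarantee of Theorem 6 to non-Gaussian errors.

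## A Appendix

### A.1 Discussions on the assumptions of RCZ

RCZ take conditionally independent features, resampling from the true law, and $n,m,B\to\infty$ with $m_0/m\to\pi_0\in(0,1)$. They assume that
$$\nu(t)/m_0\to^p\widetilde V(t),\qquad\mathbb E[R(t)\mid X,Z]/m\to^p\widetilde S(t)$$
for continuous functions $\widetilde V$ and $\widetilde S$. They also assume a point $t^\circ$ with $\widetilde S(t^\circ)>c>0$ such that $\pi_0\widetilde V(t)+u(t)<q\widetilde S(t)$ at both $t=(t_1^\circ,0)$ and $t=(0,t_2^\circ)$. Here $u(t)$ is the upper limit of $m^{-1}\sum_{j\notin\mathcal M_0}\mathbb P\{T_j(X^{(1)})\in Q_t\mid\text{data}\}$.

Take $k=cm$, and truncate both statistics coordinatewise at $t^\circ$. Counts at $t\le t^\circ$ are unchanged, and all other counts vanish. Monotonicity and continuity make the convergence of $\nu(t)/m_0$ uniform on $\{t\le t^\circ\}$. Hence (2) holds for the truncated statistics, with $\nu^\circ(t)=m_0\widetilde V(t)\mathbf 1\{t\le t^\circ\}$. By Chebyshev's inequality, $R(t^\circ)\ge k$ with probability tending to one. Theorems 1(c) and 5(a) now bound the FDP by $q+o_p(1)$, uniformly over feasible $t\le t^\circ$.

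Consider either of the two axis points. Each $\nu_{X^{(b)}}(t)/m_0$ is bounded and has the law of $\nu(t)/m_0$, so $\bar\nu(t)/m\to^p\pi_0\widetilde V(t)$. Apply Chebyshev's inequality given $\mathcal G$ to the null resampled terms, and given the data to the non-null resampled terms. The term $b=0$ contributes at most $m/(B+1)$. Thus
$$\widehat V(t)/m\le\pi_0\widetilde V(t)+u(t)+o_p(1),\qquad R(t)/m\to^p\widetilde S(t),$$
and both axis points are feasible with probability tending to one.

On that event, if $t^*\not\le t^\circ$, its rejection set is contained in that of an axis point, and equals it by maximality. Therefore $\mathrm{FDP}^*\le q+o_p(1)$, which gives Theorem 2 of RCZ.

### A.2 Technical details

We use the standard inequalities
$$\frac{x^2}{2(\mu+x/3)}\le J(\mu+x,\mu)\le\frac{x^2}{2\mu},\qquad x\ge0,$$
and the identity $J(av,a\mu)=aJ(v,\mu)$. The first lemma follows Janson (2004).

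**Lemma 1.** *Let $S$ be a sum of $[0,1]$-valued variables that split into $D$ classes, each consisting of mutually independent variables. If $v\ge\mu\ge\mathbb ES$, then $\mathbb P(S\ge v)\le e^{-J(v,\mu)/D}$. If $0<\mu\le\mathbb ES$ and $x\ge0$, then $\mathbb P(S\le\mu-x)\le e^{-x^2/(2D\mu)}$.*

*Proof.* Hölder's inequality across classes and independence within classes give $\log\mathbb Ee^{\theta S}\le(e^{D\theta}-1)\,\mathbb ES/D$ for all real $\theta$. Both claims follow from Chernoff's bound. ∎

The next two lemmas show that $\tau$ controls the family of quadrants from above and from below.

**Lemma 2 (Bracketing).** *For a finite measure $\nu$ and $\lambda,h>0$, there are at most $(1+\lambda\tau(\lambda)/h)(1+\lambda/h)$ pairs of sets $(Q^-,Q^+)$ with the following property. Every quadrant with $\nu(t)\le\lambda$ satisfies $Q^-\subset Q_t\subset Q^+$ for some pair. In each pair, $Q^-$ is a quadrant or is empty, $\nu(Q^-)\le\lambda$, and $\nu(Q^+\setminus Q^-)\le2h$.*

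*Proof.* For a finite measure $\mu$ on $[0,\infty)$ and an integer $i\ge0$, define
$$I_i^-=\bigcap\{[a,\infty):\mu[a,\infty)\ge ih\},\qquad I_i^+=\bigcup\{[a,\infty):\mu[a,\infty)\le(i+1)h\}.$$
If $\lfloor\mu[a,\infty)/h\rfloor=i$, then $I_i^-\subset[a,\infty)\subset I_i^+$. Continuity of measure gives $\mu(I_i^+\setminus I_i^-)\le h$, and $I_i^-$ is a closed half-line or is empty.

Let $A=\{y:\nu(Q_y)\le\lambda\}$ and suppose $\nu(t)\le\lambda$, so that $Q_t\subset A$. Apply the construction at $a=t_1$ to the first marginal of $\nu$ restricted to $A$. This gives $I_i^\pm$ with $i\le\lambda\tau(\lambda)/h$. Apply it again at $a=t_2$ to the measure $\nu(I_i^-\times\cdot)$. This gives $I_{il}^\pm$ with $l\le\lambda/h$. Take
$$Q^-=I_i^-\times I_{il}^-,\qquad Q^+=(I_i^-\times I_{il}^+)\cup\{y\in A:y_1\in I_i^+\setminus I_i^-\}.$$
These sets bracket $Q_t$, differ in mass by at most $2h$, and depend only on $(i,l)$. ∎

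**Lemma 3 (Packing).** *Let $\nu$ have atomless marginals, let $0<h<\lambda$, and put $N=\lfloor h\tau(h)/\lambda\rfloor$. There are quadrants $Q^{(1)},\dots,Q^{(N)}$ of mass $\lambda$ and disjoint sets $A_i\subset Q^{(i)}$ with $\nu(A_i)\ge\lambda-h$.*

*Proof.* Assume $N\ge1$. Then $A=\{y:\nu(Q_y)\le h\}$ has mass $h\tau(h)\ge N\lambda$. Choose $0=a_0<\dots<a_N\le\infty$ so that each strip $S_i=[a_{i-1},a_i)\times[0,\infty)$ has $\nu(A\cap S_i)=\lambda$. By continuity, there is $c_i$ such that $Q^{(i)}=Q_{(a_{i-1},c_i)}$ has mass $\lambda$. Set $A_i=Q^{(i)}\cap S_i$.

If some $y\in A\cap S_i$ has $y_2\le c_i$, then $Q^{(i)}\setminus S_i\subset Q_y$, so $\nu(A_i)\ge\lambda-h$. Otherwise $A\cap S_i\subset A_i$, so $\nu(A_i)=\lambda$. ∎

**Lemma 4.** *Let $S_1,\dots,S_N$ be independent binomial variables, or distinct cell counts of a multinomial vector. Suppose each has at least $M$ trials and mean at least $\mu$. Let $v\to\infty$ be integers with $v=o(M)$ and with $\mu/v$ converging in $(0,1)$. If $\liminf\{\log N-J(v,\mu)\}/v>0$, then $\mathbb P(\max_iS_i\ge v)\to1$.*

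*Proof.* A count with $M'\ge M$ trials stochastically dominates $\mathrm{Bin}(M',\mu/M')$. By Stirling's formula, uniformly in $i$,
$$\mathbb P(S_i\ge v)\ge\Big(1-\frac v{M'}\Big)^v\Big(1-\frac\mu{M'}\Big)^{M'}\frac{\mu^v}{v!}=e^{-J(v,\mu)+o(v)}.$$
In both cases $\mathbb P(\max_iS_i<v)\le\prod_i\mathbb P(S_i<v)$. For multinomial counts this is the inequality of Mallows (1968). The product is at most $\exp(-Ne^{-J(v,\mu)+o(v)})\to0$. ∎

**Lemma 5.** *Suppose the null statistics are independent, their laws sum to $\nu$, and $\widehat V(t)\ge\nu(t)$ for all $t$. Suppose $R^*=s+V(t^*)$, where $s\to\infty$ and $\sup_{\lambda\ge qs}\log\tau(\lambda)\le(\kappa+o(1))s$. Then $\mathbb P(\mathrm{FDP}^*\ge f)\to0$ for every $f\in(\varphi(\kappa),1)$.*

*Proof.* Choose $q'\in(q,f)$ with $J(f,q')>\kappa(1-f)$. If $\mathrm{FDP}^*\ge f$ and $V(t^*)=v$, then $v\ge sf/(1-f)$ and $\nu(t^*)\le qR^*\le qv/f$.

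Apply Lemma 2 with $\lambda=qv/f\ge qs$ and $h=(q'-q)v/(2f)$. Then $Q_{t^*}$ lies in one of $O(\tau(\lambda))$ fixed sets of mass at most $q'v/f$, where the constant depends only on $q$ and $q'$. Lemma 1 gives
$$\mathbb P(\mathrm{FDP}^*\ge f)\le e^{(\kappa+o(1))s}\sum_{v\ge sf/(1-f)}e^{-vJ(f,q')/f}\to0.\qquad∎$$

**Proof of Theorem 1.** Condition on $\mathcal G$. For a Borel set $A$, let
$$V(A)=\sum_{j\in\mathcal M_0}\mathbf 1\{T_j\in A\},\qquad\widehat V_0(A)=\sum_{j\in\mathcal M_0}\Pi\{x:T_j(x)\in A\}.$$
The resampling does not use the features, so Assumption 1 holds given $\mathcal G$, and each null $Y_j$ has its conditional law given $Z$. Lemma 1 therefore applies to both sums, whose means are $\nu(A)$ and $\bar\nu(A)$.

If $t\in\mathcal F_q$ and $R(t)\ge1$, then
$$\widehat V_0(t)\le qR(t).\tag{4}$$
For $B=\infty$ this is immediate. For finite $B$ it follows from $R(t)+B\widehat V_0(t)\le q(B+1)R(t)$ and $q<1$.

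**Step 1.** Fix $\lambda\ge k$ and apply Lemma 2 with $h=\epsilon\lambda/8$. There are at most $81\tau(\lambda)/\epsilon^2$ pairs, and $\nu(Q^+)\le5\lambda/4$. By Lemma 1, each of the inequalities
$$V(Q^+)\le\nu(Q^+)+\epsilon\lambda/4,\qquad\widehat V_0(Q^-)\ge\min\{\bar\nu(Q^-),\lambda\}-\epsilon\lambda/4$$
fails with probability at most $\exp\{-\epsilon^2\lambda/(43D)\}$.

If the pair brackets $Q_t$ and $\nu(t)\le\lambda$, the definition of $\Delta_k$ gives
$$\min\{\bar\nu(Q^-),\lambda\}\ge\nu(t)-\epsilon\lambda/4-\Delta_k\{\nu(t)+k\}.$$
So, outside an event of probability at most $162\epsilon^{-2}\tau(\lambda)e^{-\epsilon^2\lambda/(43D)}$, every $t$ with $\nu(t)\le\lambda$ satisfies
$$V(t)\le\nu(t)+\epsilon\lambda/2,\qquad\widehat V_0(t)\ge\nu(t)-\epsilon\lambda/2-\Delta_k\{\nu(t)+k\}.$$

**Step 2.** Use Step 1 at $\lambda_l=2^lk$ for all $l\ge0$. Each $t$ has an index $l$ with $\nu(t)\le\lambda_l\le2\{\nu(t)+k\}$. Outside the union of the exceptional events, for all $t$,
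$$V(t)\le\nu(t)+\epsilon\{\nu(t)+k\},\qquad\widehat V_0(t)\ge\nu(t)-(\Delta_k+\epsilon)\{\nu(t)+k\}.\tag{5}$$
Put $a=\epsilon^2k/(86D)$. The hypothesis of (a) gives $a\ge kC_k\ge1$ and $\tau(\lambda_l)\le e^{a2^l-1}$. The union therefore has probability at most
$$\frac{162}{e\epsilon^2}\sum_{l\ge0}e^{-a2^l}\le\frac{162\,e^{-a}}{(e-1)\epsilon^2}\le\frac{95\,e^{-a}}{\epsilon^2}.$$

**Step 3.** Let $\eta=\Delta_k+2\epsilon$. If $\eta\ge1/3$, part (a) is trivial. Otherwise take $t\in\mathcal F_q$ with $R(t)\ge k$. By (4) and (5),
$$(1-\eta)\{\nu(t)+k\}\le\widehat V_0(t)+k\le2R(t),$$
so $\nu(t)+k\le3R(t)$. Hence
$$V(t)\le\widehat V_0(t)+\eta\{\nu(t)+k\}\le(q+3\eta)R(t),$$
which proves (a).

For (b), take the $\mathcal G$-measurable value $\epsilon^2=86D(C_k+2k^{-1}\log k)$. If $\epsilon>1$, the conditional version of (b) is trivial. Otherwise the probability in (a) is at most $95/(86ek)\le1/k\le\sqrt{C_k}$. Since $6\sqrt{86}+1<57$, taking expectations gives (b).

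For (c), note that $D/k\le DC_k$, so $D/k\to0$. Apply (a) with each fixed $\epsilon$. ∎

The next proofs use a simple observation. Suppose all statistics lie in $[0,1]^2$, all $s\ge1$ non-null statistics equal $(1,1)$, and $\widehat V(1,1)=0$. Then $(1,1)$ is feasible, and every nonempty rejection set contains all the non-nulls. Hence
$$R^*=s+V(t^*),\qquad\mathrm{FDP}^*=1-s/R^*\ge\mathrm{FDP}(t)\quad\text{for all }t\in\mathcal F_q.\tag{6}$$

**Proof of Theorem 2.** In the benchmark model, $D=1$ and $\nu_x=m_0P$ for every $x$, so $\Delta_k=0$. Sufficiency follows from Theorem 1(c).

Suppose $C_k\not\to0$. Since $k\to\infty$, there is $c>0$ such that, along a subsequence, some $h\ge k$ has $\log\tau(h)\ge ch$. In particular $h=O(\log m_0)$. Fix $K>1$ so large that
$$\frac9{2(K-1)}<c,\qquad\frac{K+1}q-(K+2)>1.$$
Put $v=\lceil(K+2)h\rceil$, and use $s=\lceil(K+1)h/q\rceil-v$ strong signals. Eventually $s\ge h\ge k$, and $m/m_0\to1$.

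Lemma 3 with $\lambda=Kh$ gives $N=\lfloor\tau(h)/K\rfloor$ disjoint sets of mass at least $\mu=(K-1)h$. We have $J(v,\mu)\le9h/\{2(K-1)\}+O(1)$. By Lemma 4, with probability tending to one some $Q^{(i)}$ contains at least $v$ null statistics. Its cutoff is feasible, because eventually
$$mP(Q^{(i)})=(m/m_0)Kh\le(K+1)h\le q(s+v).$$
By (6), on this event $\mathrm{FDP}^*\ge v/(s+v)\to q(K+2)/(K+1)>q$. ∎

**Proof of Theorem 3.** The upper bound follows from (6) and Lemma 5. For the lower bound, fix $f\in(q,\varphi(\kappa))$ and choose $\omega\in(0,q/2)$ with $J(f,q-2\omega)<\kappa(1-f)$. Set
$$r=\frac s{1-f},\qquad v=\lceil fr\rceil,\qquad\lambda=(q-\omega)r,\qquad\mu=(q-2\omega)r.\tag{7}$$
Then $J(v,\mu)/s$ converges to a limit below $\kappa$. Since $\kappa>0$, we also have $s=O(\log m_0)$.

Lemma 3 with $h=\omega r$ gives $N$ disjoint sets of mass at least $\mu$, with $\log N=(\kappa+o(1))s$. By Lemma 4, with probability tending to one some $Q^{(i)}$ contains at least $v$ nulls. Eventually $(m/m_0)\lambda\le qr\le q(s+v)$, so its cutoff is feasible. By (6), $\mathrm{FDP}^*\ge v/(s+v)\ge f$. ∎

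**Proof of Theorem 4.** Apply Lemma 3 to $mP$ with $h=qs/4$ and $\lambda=qs/2$. Then $N=\lfloor\tau(qs/4)/2\rfloor$. Let $P_i=P(\cdot\mid A_i)$. In model $i$, the quadrant $Q^{(i)}$ contains all $s+o_p(s)$ non-nulls and at most $qs/2+o_p(s)$ nulls. This proves (a).

For (b) we use the second moment method for scan problems, as in Arias-Castro, Candès and Durand (2011). The likelihood ratio of model $i$ to the global null is
$$L_i=\prod_{j=1}^m\Big\{1-\frac sm+\frac sm\frac{\mathbf 1\{T_j\in A_i\}}{P(A_i)}\Big\}.$$
Under the global null, disjointness gives $\mathbb EL_iL_{i'}=(1-s^2/m^2)^m\le1$ for $i\ne i'$. Also $\mathbb EL_i^2\le\exp[s^2/\{mP(A_i)\}]\le e^{4s/q}$. Hence
$$\mathrm{var}\Big(N^{-1}\sum_iL_i\Big)\le e^{4s/q}/N\to0.$$
The average of the $N$ models is thus within $o(1)$ of the global null in total variation. Under the global null, the probability of any rejection equals the FDR and is at most $q$. It is therefore at most $q+o(1)$ in some model $i$. ∎

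**Proof of Theorem 5.** We first show that $\delta(X^{(1)})\to^p0$ in cases (a) and (b). In (a), it has the same law as $\delta(X)$. In (b), fix $\eta>0$. When $\hat\theta$ lies in the stated neighborhood, the Cauchy–Schwarz inequality gives
$$\mathbb P\{\delta(X^{(1)})>\eta\mid X,Z\}\le\mathbb P\{\delta(X)>\eta\mid Z\}^{1/2}\exp\Big\{\tfrac12\|\hat\theta-\theta\|^2\sum_{i=1}^n\Lambda(Z_i)\Big\}.$$
The first factor is $o_p(1)$ and the second is $O_p(1)$. Bounded convergence proves the claim.

It follows that $\bar\delta=\int\{1\wedge\delta(x)\}\,d\Pi(x)$ has mean tending to zero, whatever $B$ is. For every $x$,
$$\nu_x(t)\ge\nu^\circ(t)-\{1\wedge\delta(x)\}\{\nu^\circ(t)+k\}.$$
Integrate this over $\Pi$, and use $|\nu(t)-\nu^\circ(t)|\le\delta(X)\{\nu^\circ(t)+k\}$. On the event $\delta(X)<1$ we obtain
$$\Delta_k\le\frac{\delta(X)+\bar\delta}{1-\delta(X)}\to^p0.$$

For (c), let $\pi$ be a row permutation with $\pi Z=Z$. The statistics computed from $(\pi x,Y_j,Z)$ equal those computed from $(x,\pi^{-1}Y_j,Z)$. Given $Z$, the array $\pi^{-1}Y_j$ has the law of $Y_j$. Thus $\nu_{\pi x}=\nu_x$, and $\bar\nu=\nu$. ∎

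**Proof of Theorem 6.**

**Step 1.** Fix $Z$ and $x$. For a null feature, put $e_j=(I-H)Y_j$, and let $W_j$ be the cosine of the angle between $e_j$ and $(I-H)x$. Let $\mathsf C$ be the centering matrix. Because $Z$ includes an intercept,
$$T_j(x)=(|a_jW_j+\zeta_j|,\ |W_j|),\qquad a_j=\frac{\|(I-H)x\|\,\|e_j\|}{\|\mathsf Cx\|\,\|\mathsf CY_j\|},\quad\zeta_j=\frac{(\mathsf CHx)^\top\mathsf CHY_j}{\|\mathsf Cx\|\,\|\mathsf CY_j\|}.$$
The pair $(a_j,\zeta_j)$ is a function of $Hx$, $\|(I-H)x\|$, $HY_j$ and $\|e_j\|$.

Under (3), the direction of $e_j$ is uniform and independent of $(HY_j,\|e_j\|)$. So $W_j$ is independent of $(a_j,\zeta_j)$, and its law is that of one coordinate $W$ of a uniform unit vector in $\mathbb R^{n-d}$. This law is symmetric and continuous. Write $G(w)=\mathbb P(|W|\ge w)$. Thus $\nu_x$ depends on $x$ only through $Hx$ and $\|(I-H)x\|$, and aligned resampling gives $\Delta_k=0$.

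**Step 2.** The following bound adapts the comparison of Kendall distributions under stochastic monotonicity (Capéraà, Fougères and Genest, 1997). Let $\Gamma$ be any measure on $[0,\infty)^2$ with mass at most $m$. Let $\nu$ be the image of $\Gamma\otimes\mathrm{law}(W)$ under $(a,\zeta,w)\mapsto(|aw+\zeta|,|w|)$. By symmetry of $W$, the null profile has this form.

Fix $w$ and put $\psi(a,\zeta)=a|w|+\zeta$. If $w'\ge|w|$ and $\psi(a',\zeta')\ge\psi(a,\zeta)$, then $a'w'+\zeta'\ge|aw+\zeta|$. So the point $y=(|aw+\zeta|,|w|)$ satisfies
$$\nu(Q_y)\ge\tfrac12G(|w|)\,\Gamma\{\psi\ge\psi(a,\zeta)\}.$$
For any $c\ge0$, the pairs $(a,\zeta)$ with $\Gamma\{\psi\ge\psi(a,\zeta)\}\le c$ have $\Gamma$-mass at most $c$. Since $G(|W|)$ is uniform, for $\lambda\ge1$ we get
$$\nu\{y:\nu(Q_y)\le\lambda\}\le\int_0^1\min(m,2\lambda/u)\,du\le2\lambda\log(em).$$
Hence $C_k\le k^{-1}\log\{2e\log(em)\}$, and part (a) follows from Theorem 1.

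**Step 3.** For (b), condition on $X$, $Z$ and all null pairs $(a_j,\zeta_j)$. The null $W_j$ are then i.i.d. Let $\nu'$ be the sum of the conditional laws of the null statistics. A rotation leaves $(a_j,\zeta_j)$ unchanged and gives each cosine, null or non-null, the law of $W$. Therefore
$$\nu'(t)\le\widehat V(t)\le\nu'(t)+sG(t_2).\tag{8}$$
In particular (6) holds. Step 2 applies to $\nu'$, so Lemma 5 gives $\mathrm{FDP}^*\le\varphi(\kappa)+o_p(1)$.

For equality, take $\beta_j=(0,\cos\vartheta_j,\sin\vartheta_j)^\top$ with distinct $\vartheta_j\in(0,\pi/2)$, and a common $\sigma_j=\sigma$. The numbers $|\mathrm{cor}(X,Z\beta_j)|$ are almost surely distinct, since a tie confines $X$, given $Z$, to a finite union of hyperplanes. As $\sigma\to0$, we have $a_j\to0$ and $|\zeta_j|\to|\mathrm{cor}(X,Z\beta_j)|$. Choose $\sigma=\sigma_m$ so that the intervals $[|\zeta_j|-a_j,|\zeta_j|+a_j]$ are pairwise disjoint with probability at least $1-1/m$. On that event, label the nulls in decreasing order of these intervals. Each interval contains the corresponding marginal statistic for every value of $W_j$.

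Fix $f\in(q,\varphi(\kappa))$, and take $\omega,r,v,\lambda,\mu$ as in (7). Choose an integer $K\ge2$ with $(1-1/K)(q-\omega)\ge q-2\omega$. The number $N$ of integers $l$ with $\sqrt m\le K^l\le m_0$ is of order $\log m$, so $\log N=(\kappa+o(1))s$.

For each such $l$, choose a cutoff $t^{(l)}$ whose first coordinate admits exactly the first $K^l$ nulls and whose second satisfies $G(t_2^{(l)})=\lambda/K^l$. By (8), eventually $\widehat V(t^{(l)})\le\lambda(1+s/\sqrt m)\le qr$. The counts
$$S_l=\#\{K^{l-1}<j\le K^l:|W_j|\ge t_2^{(l)}\}$$
are independent binomial variables with at least $\sqrt m/2$ trials and mean at least $\mu$. By Lemma 4, some $S_l\ge v$ with probability tending to one. That cutoff is feasible, and (6) gives $\mathrm{FDP}^*\ge f$. ∎

**Proof of Theorem 7.** The direction of $(I-H)X^{(1)}$ is uniform in the residual space. So $\widehat V(1,1)=0$, and (6) holds. Let $\gamma(x)=|\mathrm{cor}(x,Z')|$ and
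$$U_\eta=\mathbb P\{\gamma(X^{(1)})\ge\gamma(X)-2\eta\mid X,Z\}.$$
Given $Z$, the variables $\gamma(X)$ and $\gamma(X^{(1)})$ are i.i.d. and continuous. Hence $U_0$ is uniform, and $U_\eta\downarrow U_0$ as $\eta\downarrow0$. Choose $\eta=\eta_m>0$ with $\mathbb E(U_\eta-U_0)\le1/m$.

As $\sigma\to0$, each centered and normalized null $Y_j$ converges to the centered and normalized $Z'$. We can therefore choose $\sigma_m$ so that the event
$$\Omega=\Big\{\max_{j\in\mathcal M_0}\sup_x|T_j^M(x,Y_j)-\gamma(x)|\le\eta\Big\}$$
has probability at least $1-1/m$.

Fix $f\in(0,1)$ and put $v=sf/(1-f)$. Take $t_1=\{\gamma(X)-\eta\}_+$, and take $t_2$ with $m_0G(t_2)=v$. On $\Omega$, every null passes the first cutoff. Thus
$$V(t)=v\{1+o_p(1)\},\qquad R(t)=(v/f)\{1+o_p(1)\}.$$
Also on $\Omega$,
$$\widehat V(t)\le\sum_{j\in\mathcal M_0}\mathbb P\{\gamma(X^{(1)})\ge\gamma(X)-2\eta,\ T_j^C(X^{(1)},Y_j,Z)\ge t_2\mid\text{data}\}+sG(t_2).$$
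Given $(X,Z)$, the summands are independent and lie in $[0,1]$. For each fixed $x$, the conditional statistic has tail $G$, so by Fubini's theorem their total mean is $U_\eta v$. Their total variance is at most $v$, and $sG(t_2)=o(v)$. Hence $\widehat V(t)\le\{U_0+o_p(1)\}v$.

The cutoff $t$ is therefore feasible with probability at least $\min(1,q/f)-o(1)$, and $\mathrm{FDP}(t)\to^pf$. By (6), letting $f$ decrease to any $f'\in(0,1)$,
$$\liminf\mathbb P(\mathrm{FDP}^*>f')\ge\min(1,q/f').$$
Fatou's lemma now gives
$$\liminf\mathbb E[\mathrm{FDP}^*]\ge\int_0^1\min(1,q/f')\,df'=q\{1+\log(1/q)\}.\qquad∎$$
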